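# Tight bounds for DS decomposition of conflict penalties under a cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every set function is a difference of two monotone submodular functions, but the guarantees of DS algorithms get worse as the two parts get larger. We ask how small the parts can be, measured by their *width*, the largest value on a single element. We study the penalty that equals 1 when a set contains an edge of a given graph or hypergraph. Under a cardinality constraint $k$, the optimal width in the worst case over all graphs is $\Theta(k/\log k)$, and a closed formula attains it. For edges of any fixed size $r\ge3$ it is $\Theta(k)$. The hard graphs have exponentially many vertices in $k$. Without a constraint, every graph on $n$ vertices has a decomposition of width at most $2\lceil\sqrt n\rceil$, evaluated by one minimum cut. Applied to entropies, these results show that $k$-robust perfect conditional disclosure of secrets can require information ratio $\Omega(k/\log k)$, and that almost all graphs have information ratio $(\log n)^{1\pm o(1)}$ for perfect secret sharing. They also show that Shannon inequalities cannot prove a bound above $O(\sqrt n)$ for any graph.

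**Keywords:** Non-submodularity · DS decomposition · Conflict graph · Secret sharing

## 1 Introduction

Many objectives in discrete optimization are not submodular. Narasimhan and Bilmes (2005) [17] proposed to treat such an objective as a difference of submodular (DS) functions, and Iyer and Bilmes (2012) [14] made both parts monotone. We call a monotone submodular function that vanishes on $\emptyset$ a *polymatroid*.

**Lemma 1.** *(Iyer and Bilmes 2012) Every $h:2^\Omega\to\mathbb R$ with $h(\emptyset)=0$ equals $f-g$ for two polymatroids $f$ and $g$.*

Chen et al. (2020) [7] designed Conditioned Greedy for maximizing $f-g$ over sets of size at most $k$. Their Theorem 6 can be rewritten as
$$h(S_k)\ \ge\ (1-e^{-1})\,h(OPT)-e^{-1}g(OPT)-c_g\,g(S_k),$$
where $c_g$ is the curvature of $g$. Both losses are values of $g$ on feasible sets, so they depend on the decomposition chosen. Chen et al. also raise the problem of finding a decomposition quickly.

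For a monotone $h$ with values in $\{0,1\}$, the standard construction adds a concave function of $|S|$. It gives each element value $k$ and each $k$-set value about $k^2/2$. We ask whether the structure of $h$ allows anything smaller.

We answer this for conflicts, a basic source of non-submodularity. An *$r$-graph* $G$ on $\Omega$, with $r\ge2$ and $|\Omega|=n$, is a family of $r$-subsets called edges. A set is *independent* if it contains no edge. The *conflict penalty* $h_G$ is 0 on independent sets and 1 on all other sets. A *$k$-decomposition* of $h$ is a pair of polymatroids $f,g$ on $2^\Omega$ with $f(S)-g(S)=h(S)$ whenever $|S|\le k$. It is *full* if the equality holds for all $S$. Its *width* is $\max_v\max\{f(v),g(v)\}$.

The contributions of this work are as follows.

· **Harmonic Decomposition.** For every graph, a closed formula gives a $k$-decomposition of $h_G$ of width $O(k/\log k)$ (Theorem 1).

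· **A matching lower bound.** For pseudorandom graphs on $2^{O(k)}$ vertices, every $k$-decomposition has width $\Omega(k/\log k)$, and its average value on independent $k$-sets is $\Omega(k^2/\log k)$. For fixed $r\ge3$ and large pseudorandom $r$-graphs the logarithm disappears, so the standard construction is optimal up to a constant (Theorems 2 and 3).

· **Minimum Cut Decomposition.** Every graph has a full decomposition of width at most $2\lceil\sqrt n\rceil$ (Theorem 4). We do not prove that this bound is tight.

· **Two special cases.** For almost all graphs, the least width of a full decomposition is $\Theta(\log n/\log\log n)$ (Theorem 5). For entropies, the lower bound determines the worst-case information ratio of perfect graph secret sharing against $k$ colluding parties up to a factor $O(\log^2k)$. It holds for nonlinear schemes and secrets of any length (Theorem 6).

Section 2 reviews related works. Section 3 gives Harmonic Decomposition, and Section 4 proves the lower bound. Section 5 gives Minimum Cut Decomposition. Section 6 treats the two special cases, and Section 7 concludes.

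## 2 Related Works

The decompositions in [14, 17] add a multiple of a strictly submodular function. Deza and Hall (2025) [11] study irreducible decompositions, from which no common non-modular submodular part can be removed. The closest quantitative results come from secret sharing, where every scheme yields a DS decomposition (see Section 6.2).

Csirmaz (1997) [8] showed, in our terms, that a monotone Boolean function has width at most $n$ and can need $\Omega(n/\log n)$. Williamson (2026) [20] reached linear order for general access structures. For $r$-graphs with fixed $r\ge3$, Beimel (2023) [3] proved that some share has size $\Omega(n^{1-1/(r-1)})$ times the secret.

For graphs, van Dijk (1995) [12] and Csirmaz [9] proved lower bounds of order $\log n$. Under a constraint $k$ these give $\Omega(\log k)$. The biclique partition of Erdős and Pyber (1997) [13] gives the upper bound $O(n/\log n)$. Beimel, Gál and Paterson (1997) [5] proved a lower bound $\Omega(\sqrt n)$ for linear schemes, which is not a bound on DS width.

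Applebaum and Arkis (2018) [1] showed that conditional disclosure of secrets (CDS) has constant information ratio for long secrets. Applebaum et al. (2020) [2] made CDS robust against $k$ inputs with an overhead nearly linear in $k$. Beimel and Farràs (2020) [4] used robust CDS to construct schemes for almost all graphs. Our lower bound shows that, for the information ratio, a nearly linear overhead is necessary in general.

Several ingredients below are borrowed. The averaging over conditioning sets in Section 4 is the correlation rounding argument, as in Raghavendra and Tan (2012) [18]. The formula in Section 3 is modelled on $xy\log(x^2+y^2)$, the classical function with bounded pure second derivatives and an unbounded mixed derivative; see de Leeuw and Mirkil (1964) [10] for this phenomenon. Section 5 uses submodular convolution [16]. Its split into vertices with many and few new neighbours resembles the container method of Kleitman and Winston (1982) [15].

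## 3 Harmonic Decomposition Algorithm

Write $g(X\mid S)=g(X\cup S)-g(S)$ and $x_+=\max\{x,0\}$.

**Definition 1.** *A square is a triple $(a,b,S)$ with distinct $a,b\notin S$. Define*
$$I_g(a,b\mid S)=g(S+a)+g(S+b)-g(S+a+b)-g(S).$$
*It is a conflict square if $S+a$ and $S+b$ are independent and $S+a+b$ is not.*

A function is submodular exactly when $I_g\ge0$ on all squares. The next lemma reduces the problem to one polymatroid.

**Lemma 2.** *Let $G$ be an $r$-graph and $k\ge2$.*

*(a) Every $k$-decomposition $(f,g)$ of $h_G$ has $I_g\ge1$ on all conflict squares with $|S|\le k-2$.*

*(b) Suppose a polymatroid $g_0$ has $I_{g_0}\ge1$ on these squares. Let $h'(S)=h_G(S)$ for $|S|\le k$ and $h'(S)=1$ otherwise. Then $g=g_0+\min\{|S|,k\}$ and $f=g+h'$ form a $k$-decomposition. It is full if no independent set has more than $k$ elements.*

*(c) If a polymatroid $g$ has $I_g\ge1$ on all conflict squares, then $(g+h_G,g)$ is a full decomposition.*

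*Proof.* On a conflict square $I_{h_G}=-1$. Hence $0\le I_f=I_g-1$, which is (a).

Let $h$ be monotone with values in $\{0,1\}$. Then $I_h\ge0$ unless $h(S+a)=h(S+b)=0$ and $h(S+a+b)=1$, in which case $I_h=-1$. This proves (c).

For $h'$, such a square is either a conflict square with $|S|\le k-2$, or it has $|S|=k-1$. In the second case $\min\{|S|,k\}$ contributes 1 to $I_g$. So $f$ is submodular, and it is a sum of monotone functions. If no independent set has more than $k$ elements, then $h'=h_G$. This proves (b). □

The standard construction uses
$$q_k(S)=\sum_{i=1}^{|S|}(k-i)_+ .$$
We have $I_{q_k}=1$ for $|S|\le k-2$ and $I_{q_k}=0$ otherwise. By Lemma 2(b), every $r$-graph has a $k$-decomposition of width $k$.

To improve this for graphs, we subtract a weighted count of the edges in $S$. An edge loses weight slowly as the degrees of its ends grow.

**Definition 2.** *For a graph $G$, let $d_S(v)$ be the number of neighbours of $v$ in $S$. Define three auxiliary functions*
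$$\ell(t)=\sum_{i=t}^{4k}\frac1i,\qquad \psi(S)=\sum_{uv\in G,\ u,v\in S}\ell\big(d_S(u)+d_S(v)\big),\qquad \chi_s=\Big(2-\frac sk\Big)_+ ,$$
*where $\ell(t)=0$ for $t>4k$.*

The sequences $\ell$ and $\chi$ are non-negative, non-increasing and convex. Also $\ell(2)\ge\ln(2k)$.

**Algorithm 1: Harmonic Decomposition**
Input: graph $G$, cardinality $k$, query set $S$
1. If $|S|<2k$ then $\Psi(S)\leftarrow\chi_{|S|}\,\psi(S)$, else $\Psi(S)\leftarrow0$
2. $g_0(S)\leftarrow\big(11\,q_{2k}(S)-\Psi(S)\big)/\ell(2)$
3. $g(S)\leftarrow g_0(S)+\min\{|S|,k\}$
4. $f(S)\leftarrow g(S)+h'(S)$
5. Return $f(S)$, $g(S)$

**Property 1.** *For all $S$ and distinct $a,b\notin S$, we have $\psi(a\mid S)\le 3k/2$ and $I_\psi(a,b\mid S)\le4$.*

*Proof.* Let $d=d_S(a)$. Adding $a$ does not increase the weight of any old edge. It creates $d$ edges, each with degree sum at least $d+1$. Their total weight is 0 if $d=0$ or $d\ge4k$. Otherwise it is at most
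$$d\,\ell(d+1)\le d\ln(4k/d)\le 4k/e\le 3k/2 .$$

For the second bound, split the edges of $S+a+b$ into three kinds.

Take an edge inside $S$, with degree sum $t$ in $S$. Suppose $a$ raises this sum by $\alpha\ge0$ and $b$ raises it by $\beta\ge0$. The edge contributes
$$\ell(t+\alpha)+\ell(t+\beta)-\ell(t+\alpha+\beta)-\ell(t),$$
which is at most 0 by convexity.

The edge $ab$, if present, contributes minus its weight.

Take an edge $av$ with $v\in S$. Its degree sum in $S+a$ is some $t\ge d+1$, and adding $b$ raises it by at most 2. It contributes at most $\ell(t)-\ell(t+2)\le2/(d+1)$. The $d$ such edges contribute at most 2 in total, and the same holds for the edges $bv$. □

**Property 2.** *We have $I_\Psi(a,b\mid S)\le11$ if $|S|\le2k-2$, and $I_\Psi(a,b\mid S)\le0$ otherwise.*

*Proof.* With $s=|S|$, expanding the definition gives
$$I_\Psi=(2\chi_{s+1}-\chi_s-\chi_{s+2})\,\psi(S)+(\chi_{s+1}-\chi_{s+2})\big[\psi(a\mid S)+\psi(b\mid S)\big]+\chi_{s+2}\,I_\psi .$$
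The first term is at most 0 by convexity. Since $0\le\chi_{s+1}-\chi_{s+2}\le1/k$ and $0\le\chi_{s+2}\le2$, Property 1 bounds the other two terms by 3 and 8. Both vanish when $s\ge2k-1$. □

**Theorem 1.** *For every graph $G$ and $k\ge2$, Algorithm 1 evaluates a $k$-decomposition of $h_G$ of width at most*
$$1+\frac{22k}{\ln(2k)} .$$
*It makes $O(k^2)$ adjacency queries per evaluation. The decomposition is full if no independent set has more than $k$ elements.*

*Proof.* By Property 2, $g_0$ is submodular, and $g_0(\emptyset)=0$.

To prove monotonicity, add isolated vertices until $n>2k$. This changes no old value. The function $g_0$ is constant on sets of size at least $2k$. Hence $g_0(a\mid S)\ge g_0(a\mid\Omega-a)=0$.

On a conflict square, $ab$ is the only edge of $S+a+b$. If $|S|\le k-2$, then
$$I_\Psi=-\chi_{|S|+2}\,\ell(2)\le-\ell(2),$$
so $I_{g_0}\ge1$. Lemma 2(b) now applies. Finally, $f(v)=g(v)=1+11(2k-1)/\ell(2)$, and edges are inspected only when $|S|<2k$. □

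## 4 Doubling Lower Bound

We now show that Theorem 1 is optimal up to a constant. If $g$ is small, then it is nearly modular on a random independent set, after conditioning on other random independent vertices. An edge forces one unit of non-modularity. We double the parts of a complete multipartite subgraph repeatedly and show that this unit grows too fast.

**Definition 3.** *An $r$-graph $G$ is $k$-generic if the following holds for every set $Z$ of $i<k$ vertices and every family $\mathcal L$ of $(r-1)$-subsets of $Z$. The number of vertices $v\notin Z$ with $\{X\subseteq Z:X+v\in G\}=\mathcal L$ lies in the interval*
$$\Big(1\pm\frac1{8k}\Big)\,n\,2^{-\binom{i}{r-1}} .$$

**Lemma 3.** *Fix $r$. If $k\ge r$ and $\binom{k}{r-1}\le\frac12\log_2n$, then a uniformly random $r$-graph is $k$-generic with probability $1-o(1)$ as $n\to\infty$. For a prime $p\equiv1\pmod4$ with $p\ge100k^44^k$, the Paley graph on $p$ vertices is $k$-generic.*

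*Proof.* In the random $r$-graph, each count is binomial with $n-i$ trials and success probability at least $n^{-1/2}$. Also $k\le\log_2n$. By the Chernoff bound, one count fails with probability $\exp(-\Omega(\sqrt n/\log^2n))$. There are $\exp(O(\log^2n))$ pairs $(Z,\mathcal L)$, so a union bound applies.

In the Paley graph, each count differs from $p2^{-i}$ by at most $i\sqrt p$. This is the standard consequence of Weil's bound [6]. The error is at most $p2^{-k}/(10k)$. □

An *embedding* of an $r$-graph $P$ is an injective map into $G$ that preserves edges and non-edges. Let $E_P$ denote expectation over a uniformly random embedding.

**Property 3.** *Let $G$ be $k$-generic. Let $P$ and $P'$ have at most $k$ vertices and a common induced subgraph $Q$. Every non-negative function $\Phi$ of the restriction of an embedding to $Q$ satisfies $E_P[\Phi]\le2E_{P'}[\Phi]$.*

*Proof.* Extend an embedding of $Q$ to $P$ one vertex at a time. By Definition 3 extensions exist, and the numbers of extensions of any two embeddings of $Q$ differ by a factor of at most
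$$\theta=\Big(\frac{8k+1}{8k-1}\Big)^k\le e^{2/7}.$$
So each embedding of $Q$ has probability between $\theta^{-1}$ and $\theta$ times its uniform probability. The same holds for $P'$, and $\theta^2<2$. □

Now fix $k\ge3r$, a $k$-generic $r$-graph $G$ and a $k$-decomposition $(f,g)$ of $h_G$. Let $\Gamma$ be the average of $g$ over the independent $k$-sets. Choose $m=2^L$ with $3rm\le k<6rm$, and put
$$U=rm,\qquad \lambda=2\Gamma/U^2 .$$

Let $P$ consist of $r$ ordered parts of size $m$ and $2U$ ordered isolated vertices. Its edges are all sets with one vertex from each part. Embed $P$ uniformly at random. Independently, choose $u$ uniformly from $\{U,\dots,2U-1\}$, and let $C$ be the image of the first $u$ isolated vertices.

**Definition 4.** *For $X$ disjoint from $C$, let*
$$T(X)=\sum_{v\in X}g(v\mid C)-g(X\mid C).$$
*For $0\le a_1,\dots,a_r\le m$, let $D(a_1,\dots,a_r)=E[T(A)]$, where $A$ is the image of the first $a_i$ vertices of each part $i$.*

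By submodularity, $T$ is non-negative and monotone.

**Property 4.** *The function $D$ satisfies the following.*

*(a) $D(1,\dots,1)\ge1$.*

*(b) $D$ is convex in each coordinate.*

*(c) If some $a_i=0$, then $D(a_1,\dots,a_r)\le\frac\lambda2(a_1+\dots+a_r)^2$.*

*(d) $D(m,\dots,m)\le\lambda r^2m^2$.*

*Proof.* (a) Here $A$ is the only edge of $C\cup A$, and $|C\cup A|\le k$. For distinct $a,b\in A$,
$$T(A)=I_g\big(a,b\mid C\cup(A-a-b)\big)+T(A-a)+\big[T(A-b)-T(A-a-b)\big].$$
The first term is at least 1 by Lemma 2(a). The others are non-negative.

(b) The random embedding is invariant under permutations of a part. So $E\sum_{v\in A}g(v\mid C)$ is linear in $a_i$. By the same symmetry and submodularity, the increments of $E[g(A\mid C)]$ in $a_i$ are non-increasing.

(c) Let $z_1,\dots,z_k$ be a uniformly random ordered independent set. Put
$$\gamma(t)=E[g(z_{t+1}\mid\{z_1,\dots,z_t\})],\qquad 0\le t<k.$$
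The sequence $z$ is exchangeable, so $\gamma$ is non-negative and non-increasing. Its sum is $\Gamma$, and hence $\gamma(U)\le\Gamma/U$.

Let $s=a_1+\dots+a_r\le U$. Since one part is missing, $C\cup A$ is independent. For each fixed $u$, apply Property 3 with $\Phi=T(A)$ and with $P'$ the edgeless $r$-graph on $k$ vertices. Averaging over $u$ gives
$$D(a_1,\dots,a_r)\le\frac2U\sum_{t=0}^{s-1}\ \sum_{u=U}^{2U-1}\big[\gamma(u)-\gamma(u+t)\big]\le\frac2U\sum_{t=0}^{s-1}t\,\gamma(U)\le\frac{\lambda s^2}2 .$$
The second inequality holds because the inner sum telescopes to $\sum_{j<t}[\gamma(U+j)-\gamma(2U+j)]$.

(d) For each $v\in A$ the set $C+v$ is independent. Property 3 gives $E[g(v\mid C)]\le2\gamma(U)$. Hence $D(m,\dots,m)\le2U\gamma(U)\le2\Gamma=\lambda r^2m^2$. □

**Theorem 2.** *Let $k\ge3r$ and let $G$ be a $k$-generic $r$-graph. In every $k$-decomposition $(f,g)$ of $h_G$, the average $\Gamma$ of $g$ over independent $k$-sets satisfies*
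$$\Gamma\ge\frac{k^2}{144\log_2k}\quad(r=2),\qquad\qquad \Gamma\ge\frac{k^2}{288\,r^2}\quad(r\ge3).$$
*The width is at least $\Gamma/k$, and the average of $g(v)$ over all vertices is at least $\Gamma/(2k)$.*

*Proof.* Fix $a\in\{1,2,4,\dots,m/2\}$. Let $x_j$ be the value of $D$ when the first $j$ coordinates equal $2a$ and the others equal $a$. Apply convexity in coordinate $j$ at the points $0,a,2a$, and bound the value at 0 by Property 4(c). This gives
$$x_j\ge2x_{j-1}-w,\qquad w=2\lambda(r-1)^2a^2 .$$
Therefore $x_r\ge2^r(x_0-w)$. For $\delta(a)=D(a,\dots,a)/a^r$, this reads
$$\delta(2a)\ge\delta(a)-2\lambda(r-1)^2a^{2-r}.$$
Sum over $a$, and use Property 4(a) and (d) at the two ends:
$$1\le\lambda\Big[r^2m^{2-r}+2(r-1)^2\sum_{i=0}^{L-1}2^{i(2-r)}\Big].$$

For $r=2$ the bracket equals $4+2L\le2\log_2k$. For $r\ge3$ it is at most $2r^2\sum_{i=0}^L2^{-i}\le4r^2$. Since $\Gamma=\lambda U^2/2$ and $U>k/6$, both bounds on $\Gamma$ follow.

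Finally, $\Gamma\le k\,E[g(z_1)]$. The expectation is at most the width. By Property 3, it is also at most twice the average of $g(v)$. □

Lemma 3 supplies generic $r$-graphs for every $k$. Combining Theorem 2 with Theorem 1 and the standard construction gives the main result.

**Theorem 3.** *Let $W_r(k)$ be the supremum, over $r$-graphs $G$ with any number of vertices, of the least width of a $k$-decomposition of $h_G$. Then*
$$W_2(k)=\Theta\Big(\frac k{\log k}\Big),\qquad\qquad W_r(k)=\Theta(k)\ \text{ for every fixed } r\ge3 .$$

**Remark:** The logarithm counts the doublings. A complete $r$-partite subgraph with parts of size $a$ has $a^r$ edges, while one doubling loses $O(\lambda a^2)$. For $r=2$ every scale loses the same fraction. For $r\ge3$ the losses form a geometric series.

## 5 Minimum Cut Decomposition Algorithm

In the unconstrained problem, Theorem 1 with $k=n$ gives width $O(n/\log n)$. A different construction does much better. Let $N(X)$ be the set of vertices with a neighbour in $X$, and put $d=\lceil\sqrt n\rceil-1$.

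**Definition 5.** *For $S,X\subseteq\Omega$, define*
$$F(S,X)=d\,|S\setminus X|+|S\cup N(X)|,\qquad \rho(S)=\min_XF(S,X).$$

The minimum is attained at some $X\subseteq S$. It is therefore computed by lines 1 to 4 below.

**Algorithm 2: Minimum Cut Decomposition**
Input: graph $G$, query set $S$
1. Join a source to each vertex of $S$ with capacity $d$
2. Join each vertex of $S$ to its neighbours outside $S$ with infinite capacity
3. Join each vertex outside $S$ to a sink with capacity 1
4. $\rho(S)\leftarrow|S|+$ the capacity of a minimum cut
5. $g(S)\leftarrow2\rho(S)-\rho(S)^2/(2n)$
6. Return $f(S)=g(S)+h_G(S)$ and $g(S)$

**Property 5.** *The function $\rho$ is an integer-valued polymatroid with $\rho(v)\le d+1$ and $\rho(\Omega)\le n$. On every conflict square, either $I_\rho(a,b\mid S)\ge1$, or both $\rho(a\mid S)$ and $\rho(b\mid S)$ are at least $d+1$.*

*Proof.* Both terms of $F$ are submodular in the pair $(S,X)$, with unions and intersections taken in each coordinate. Let $X_1,X_2$ be minimizers for $S_1,S_2$. Then
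$$\rho(S_1)+\rho(S_2)\ge F(S_1\cap S_2,X_1\cap X_2)+F(S_1\cup S_2,X_1\cup X_2)\ge\rho(S_1\cap S_2)+\rho(S_1\cup S_2).\tag{1}$$
Since $F$ is monotone in $S$, so is $\rho$. Taking $X=\emptyset$ gives $\rho(\emptyset)=0$ and $\rho(v)\le d+1$. Taking $X=\Omega$ gives $\rho(\Omega)\le n$.

Now take a conflict square, so that $ab$ is an edge and neither end has a neighbour in $S$. Let $S_1=S+a$ and $S_2=S+b$, with minimizers $X_1\subseteq S_1$ and $X_2\subseteq S_2$.

Suppose $a\in X_1$. Then $b$ belongs to both $S_1\cup N(X_1)$ and $S_2\cup N(X_2)$. It does not belong to $S\cup N(X_1\cap X_2)$, because $X_1\cap X_2\subseteq S$. In the second term of $F$, the first inequality of (1) holds vertex by vertex, and $b$ is counted twice on the left and once on the right. Hence $I_\rho\ge1$. The case $b\in X_2$ is symmetric.

Otherwise $X_1,X_2\subseteq S$. Then $a\notin N(X_1)$, so
$$\rho(S+a)=F(S,X_1)+d+1\ge\rho(S)+d+1.$$
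The same holds for $b$. □

**Theorem 4.** *For every graph $G$ on $n$ vertices, Algorithm 2 evaluates a full decomposition of $h_G$ of width at most $2\lceil\sqrt n\rceil$, with $g(\Omega)\le3n/2$.*

*Proof.* Write $g=\rho+g_1$, where $g_1=\rho-\rho^2/(2n)$. The map $t\mapsto t-t^2/(2n)$ is concave and non-decreasing on $[0,n]$. So $g_1$ is a polymatroid.

Take a conflict square. If $I_\rho\ge1$, then $I_g\ge1$. Otherwise $I_\rho=0$ by integrality. Expanding $\rho^2$ and using Property 5 gives
$$I_{g_1}(a,b\mid S)=\frac{\rho(a\mid S)\,\rho(b\mid S)}n\ge\frac{(d+1)^2}n\ge1 .$$
Lemma 2(c) now applies. The two size bounds follow from $\rho(v)\le d+1$ and $\rho(\Omega)\le n$. □

Both algorithms extend to weighted conflicts.

**Corollary 1.** *Let $w_{uv}\in[0,1]$ and $h(S)=\max_{\{u,v\}\subseteq S}w_{uv}$, with $h(S)=0$ for $|S|\le1$. Then $h$ has a $k$-decomposition of width $O(\min\{k/\log k,\sqrt n\})$ that can be evaluated in polynomial time.*

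*Proof.* Let $G_t$ contain the pairs with $w_{uv}>t$. Then $h=\int_0^1h_{G_t}\,dt$ is a convex combination of $O(n^2)$ conflict penalties. Combine their decompositions with the same coefficients. □

**Remark:** If $1-w_{uv}$ is the distance between $u$ and $v$, then $1-h(S)$ is the max-min dispersion objective.

## 6 Two Special Cases

### 6.1 Case 1: Random conflicts

For most instances the bounds are tight even without a cardinality constraint.

**Theorem 5.** *Fix $r$, and let $G$ be a uniformly random $r$-graph on $n$ vertices. With probability $1-o(1)$, the least width of a full decomposition of $h_G$ is*
$$\Theta\Big(\frac{\log n}{\log\log n}\Big)\quad(r=2),\qquad\qquad\Theta\big((\log n)^{1/(r-1)}\big)\quad(r\ge3).$$

*Proof.* By Lemma 3, $G$ is $k$-generic for some $k=\Theta((\log n)^{1/(r-1)})$. Theorem 2 gives the lower bounds.

The expected number of independent $k'$-sets is at most $n^{k'}2^{-\binom{k'}r}$. This is $o(1)$ for a suitable $k'=\Theta((\log n)^{1/(r-1)})$. So the $k'$-decompositions of Section 3 are full, which gives the upper bounds. □

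### 6.2 Case 2: Entropy functions

A *$k$-private scheme* for an $r$-graph consists of a non-constant secret $\xi$ and shares $Y_v$, all taking finitely many values. The shares of any edge determine $\xi$. The shares of any independent set of at most $k$ vertices are statistically independent of $\xi$. The *information ratio* is $\max_vH(Y_v)/H(\xi)$. The case $k=n$ is ordinary perfect secret sharing.

Every such scheme gives a $k$-decomposition
$$f(S)=\frac{H(Y_S)}{H(\xi)},\qquad g(S)=\frac{H(Y_S\mid\xi)}{H(\xi)},\tag{2}$$
whose width is its information ratio.

In a perfect CDS protocol for a graph, Alice and Bob share $\xi$ and some randomness. They hold vertices $x$ and $y$, and each sends one message. For each input pair, the messages determine $\xi$ if $xy$ is an edge and are independent of $\xi$ otherwise. The protocol is *$k$-robust* [2] if the messages for up to $k$ inputs on each side, under the same randomness, reveal nothing when no pair across is an edge.

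**Theorem 6.** *Let $k\ge6$ and let $G$ be a $k$-generic graph, for example a Paley graph on $2^{O(k)}$ vertices as in Lemma 3.*

*(a) Every $k$-private scheme for $G$ has information ratio at least $k/(144\log_2k)$.*

*(b) In every $k$-robust perfect CDS protocol for $G$, some message has entropy at least $H(\xi)\,k/(288\log_2k)$.*

*Proof.* Part (a) is Theorem 2 applied to (2). For (b), give vertex $v$ the messages of both Alice and Bob on input $v$. This is a $k$-private scheme, so (a) applies. □

The next lemma shows that (a) is tight up to a factor $O(\log^2k)$. It combines the two-level hashing of [2, 4] with Stinson's decomposition technique [19], and we do not claim it as new. We include a proof to show that the bound does not depend on $n$.

**Lemma 4.** *For $k\ge2$, every graph has a $k$-private scheme with information ratio $O(k\log k)$ for suitably long secrets.*

*Proof.* We use the theorem of [1]: every predicate has a perfect CDS protocol whose messages are at most 4 times as long as the secret, for suitably long secrets.

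First we describe how to combine schemes. Suppose $2M$ schemes each have ratio at most $c$ and let every edge reconstruct. Suppose each set to be protected learns nothing in at least $M$ of them. Choose a random polynomial of degree less than $2M$ over a large finite field. Let the secret be its values at $M$ points, and share its values at $2M$ other points independently, one with each scheme. An edge recovers the polynomial. The view of a protected set depends on at most $M$ shared values, which are independent of the secret. The new ratio is at most $2c$.

Next we protect independent sets of size at most $t$. Colour the vertices with $t^2$ colours. For each ordered pair $(i,j)$ of colours run a fresh CDS protocol. Give Alice's messages to the vertices of colour $i$ and Bob's messages to those of colour $j$. An independent set with distinct colours sees at most one message of each kind per run, and so learns nothing. (A lone message for $v$ is part of the private input pair $(v,v)$.) At least half of all colourings are injective on a given set of size at most $t$. Combining all colourings, each taken twice, gives ratio $O(t^2)$.

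Finally, colour with $\lceil k/\log_2k\rceil$ colours. For each set of one or two colours, run the previous scheme on the induced subgraph with $t=\lceil12\log_2k\rceil$. By the Chernoff bound, at least half of all colourings put at most $6\log_2k$ elements of a given set of size at most $k$ in each colour. Combining again gives ratio $O(t^2k/\log k)=O(k\log k)$. □

**Corollary 2.** *For almost all graphs on $n$ vertices, the optimal information ratio of perfect secret sharing is $\Omega(\log n/\log\log n)$ and $O(\log n\log\log n)$.*

*Proof.* The lower bound is Theorem 5 applied to (2). Almost all graphs have independence number $O(\log n)$, so Lemma 4 gives the upper bound. □

The *entropy method* [8, 9] bounds the information ratio using only three properties of $f$:

· $f$ is a polymatroid.

· $f(B)\ge f(A)+1$ if $A\subseteq B$, $A$ is independent and $B$ is not.

· $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)+1$ if $A\cap B$ is independent and neither $A$ nor $B$ is.

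**Corollary 3.** *The entropy method cannot prove an information ratio above $2\lceil\sqrt n\rceil$ for any graph on $n$ vertices.*

*Proof.* The function $f=g+h_G$ of Theorem 4 is a polymatroid. It has the other two properties because $g$ is monotone and submodular. □

**Remark:** Corollary 3 shows that the entropy method cannot match the $O(n/\log n)$ upper bound of [13]. It also cannot exceed the order of the bound for linear schemes in [5]. We do not claim that the polymatroids of Theorems 1 and 4 come from actual schemes.

## 7 Conclusions

Under a cardinality constraint $k$, the worst-case width of a conflict penalty is $\Theta(k/\log k)$ for pairs and $\Theta(k)$ for any larger fixed edge size. Explicit formulas attain both orders. Without a constraint, one minimum cut gives width $O(\sqrt n)$ for every graph.

Three questions remain. Our hard graphs are exponentially large in $k$, and we have not determined the optimal width when $n$ is polynomial in $k$. We have not determined whether $\sqrt n$ is the right order in Theorem 4. For secret sharing, a factor $O(\log^2k)$ separates Theorem 6 from Lemma 4, and Theorem 1 shows that the entropy method cannot raise the order of the lower bound.
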